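\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\pr{{\it Pr}}
\def\x{{\bf x}}
\def\Y{{\bf Y}}
\def\y{{\bf y}}
\def\Z{{\bf Z}}
\def\z{{\bf z}}
\def\N{{\cal N}}
\def\eps{\varepsilon}

\title{Beyond Ordered Decision Diagrams: Compiling Latent-Tree Classifiers into Decomposable Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shih, Choi and Darwiche state that a latent-tree classifier with $n$ variables of at most $b$ values compiles into an Ordered Decision Diagram (ODD) of size $O(b^{3n/4})$. We compile into \emph{unambiguous} ODDs, on which their minimum-cardinality explanations are still computable in linear time. When hidden variables have at most $k$ values, the size and time are $O(nb^{\gamma n})$ with $\gamma=\max\{2/3,\,1-1/k\}$. We obtain the same exponent for classifiers with a reject option or with several classes, and show that it is then optimal among all circuits in Decomposable Negation Normal Form. For a single threshold, we show that it is optimal when $k=3$. We also show that ODDs cannot in general attain this exponent when $k\ge3$, and that the earlier bound fails for $b\ge4$. The optimal exponent extends to networks of bounded treewidth.
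\end{abstract}

\section{Introduction}

One way to explain a classifier with formal guarantees is to compile its input-output behavior into a tractable circuit, and then answer questions about individual decisions from that circuit \cite{CD03,SCD18,SCD19,ZD26}. Many such questions take time linear in the circuit. The cost of the approach is therefore governed by the size of the circuit and the time needed to build it.

For naive Bayes classifiers with $n$ features of at most $b$ values, Chan and Darwiche \cite{CD03} obtain ODDs of size $O(b^{n/2})$. For latent-tree classifiers, Theorem~1 of Shih, Choi and Darwiche \cite{SCD18} states a size of $O(b^{3n/4})$ and a time of $O(nb^{3n/4})$, where $b$ also bounds the number of values of hidden variables. The same authors point out that more general circuits could support their explanations, given a suitable compiler. We provide such a compiler and determine how far this route can go.

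Our first result is an upper bound. We allow a decision diagram to offer several edges for the same feature value, as long as each instance still has exactly one complete path. If the variables other than features have at most $k$ values, we build such a diagram with size and time $O(nb^{\gamma(k)n})$, where
\[
\gamma(k)=\max\Big\{\frac23,\;1-\frac1k\Big\}.
\]
For binary and ternary networks, this lowers the exponent from $3/4$ to $2/3$. For larger domains the earlier bound is incorrect: the algorithm of \cite{SCD18} can need exponent $k/(k+1)$. Our exponent is strictly smaller than that for every $k\ge3$.

Our second result is a matching lower bound. The compiler also handles classifiers that may abstain, and classifiers with more than two classes. For these, no circuit in Decomposable Negation Normal Form (DNNF) has a better worst-case exponent. This covers free decision diagrams, SDDs and d-DNNFs, and uses no complexity assumption. For a single threshold, our bounds match when $k=3$ and leave a gap otherwise. Table~\ref{tab} gives a summary.

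\begin{table}[h]
\centering
\begin{tabular}{l|ccccc}
values per hidden variable & 2 & 3 & 4 & 5 & $k\ge3$\\\hline
ODD, as stated in \cite{SCD18} & $3/4$ & $3/4$ & $3/4$ & $3/4$ & $3/4$\\
ODD, lower bound (Theorem~\ref{thm:odd}) & $2/3$ & $3/4$ & $4/5$ & $5/6$ & $1-\frac1{k+1}$\\
unambiguous ODD, upper bound (Theorem~\ref{thm:upper}) & $2/3$ & $2/3$ & $3/4$ & $4/5$ & $1-\frac1k$\\
DNNF, lower bound (Theorem~\ref{thm:dnnf}) & $2/3$ & $2/3$ & $3/4$ & $4/5$ & $1-\frac1k$
\end{tabular}
\caption{Worst-case exponents of $b^n$. The first row assumes $k\le b$. The lower bounds shown are for classifiers with a reject option.}\label{tab}
\end{table}

Section~\ref{sec:compile} presents the compiler, and Section~\ref{sec:explain} shows how to obtain explanations from its output. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:tw} treats bounded treewidth. Related work is in Section~\ref{sec:related} and conclusions are in Section~\ref{sec:conclusion}. Proofs are in the appendix.

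\section{Compiling Latent-Tree Classifiers}\label{sec:compile}

\subsection{Classifiers and Decision Rules}

A Bayesian network classifier $\N$ has a class variable $C$, features $X_1,\dots,X_n$, and possibly hidden variables. An \emph{instance} $\x$ assigns a value to each feature. In a \emph{latent-tree classifier}, the network is a tree directed away from $C$, and the features are its leaves.

From now on $n$ counts only the features, and $|\N|$ counts all variables. Features have at most $b$ values and all other variables have at most $k$ values, where $b,k\ge2$ are constants. Arithmetic operations and comparisons have unit cost.

\begin{definition}[Decision Rule]
A \underline{test} is an inequality $\sum_c\lambda_c\pr(c,\x)\ge0$ with fixed real coefficients $\lambda_c$. A \underline{rule with $s$ tests} maps the outcomes of $s$ tests to a decision. The resulting map from instances to decisions is the \underline{decision function}.
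\end{definition}

We take $s$ to be a constant. Three rules are of particular interest.
\begin{itemize}
\item The \emph{threshold rule}, used in \cite{CD03,SCD18}, says yes iff $\pr(c\mid\x)\ge T$ for a binary class. Here $s=1$.
\item The rule with a \emph{reject option} \cite{Chow70} says no if $\pr(c\mid\x)<T_1$, says yes if $\pr(c\mid\x)\ge T_2$, and abstains otherwise. Here $s=2$.
\item The \emph{multi-class rule}, used in \cite{ZD26}, returns a most probable class. It needs one test for each pair of classes.
\end{itemize}

\subsection{Unambiguous Decision Diagrams}

\begin{definition}[UODD]
An \underline{unambiguous ODD} for the order $X_1,\dots,X_n$ is a directed graph with levels $0,\dots,n$. Level $0$ holds the root, and level $n$ holds one sink per decision. Each edge leads from some level $i-1$ to level $i$ and is labeled by a value of $X_i$. Every instance must label exactly one path from the root to a sink, and that sink gives its decision. The size is the number of edges.
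\end{definition}

A node may have several outgoing edges with the same label, or none. If it always has exactly one, we have an ODD that reads all features on all paths. Any ODD can be put in this layered form at the cost of a factor $O(n)$.

A DNNF \cite{Dar01} is an and/or circuit over literals $X_i=a$ in which the inputs of each and-gate mention disjoint sets of features. Its size is also its number of edges. Reading each node of a UODD as a disjunction over its outgoing edges gives a deterministic DNNF of linear size for each decision.

\subsection{The Compilation Algorithm}

A \emph{split} is a partition $(\Y,\Z)$ of the features. A \emph{rectangle} is a set of instances $A\times B$, where $A$ is a set of instantiations of $\Y$ (rows) and $B$ is a set of instantiations of $\Z$ (columns).

A latent tree has a node $V$ that separates its features into parts $\Y$ and $\Z$, each of size at most $2n/3$. Name the parts so that $C$ is either $V$ or on the side of $\Z$. Each test then becomes an inner product in at most $k$ dimensions:
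\begin{equation}\label{eq:inner}
\sum_c\lambda_c\pr(c,\y\z)=\sum_h
\underbrace{\pr(\y\mid V=h)}_{u_h(\y)}\;
\underbrace{\sum_c\lambda_c\pr(c,V=h,\z)}_{v_h(\z)}.
\end{equation}
Up to scaling, the rows are points and the columns are halfspaces in $k-1$ dimensions. Techniques from range searching partition all pairs $(\y,\z)$ into rectangles on which the decision is constant, without inspecting every pair.

The diagram reads $\y$, selects a rectangle having $\y$ as a row, and then verifies that $\z$ is one of its columns. Exactly one selection succeeds. The saving over an ODD is that two rows can share part of their continuation even when they induce different sub-classifiers.

\begin{algorithm}[h]
\caption{\texttt{compile-unambiguous}$(\N)$}\label{alg}
\textbf{input:} a latent-tree classifier $\N$ and a rule with $s$ tests\\
\textbf{output:} a UODD for the decision function
\begin{algorithmic}[1]
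\STATE choose a node $V$ and a split $(\Y,\Z)$ with $|\Y|,|\Z|\le 2n/3$
\STATE ${\cal T}\leftarrow$ the partition with one rectangle, holding all instances
\FOR{each test}
\STATE compute the vectors $u(\y)$ and $v(\z)$ of Equation~(\ref{eq:inner})
\STATE refine each rectangle of $\cal T$ using Lemma~\ref{lem:tile}
\ENDFOR
\RETURN the diagram with one node at level $|\Y|$ for each rectangle of $\cal T$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For a latent-tree classifier $\N$ and a rule with $s\ge1$ tests, Algorithm~\ref{alg} returns a UODD of size $O(n^sb^{\gamma(k)n})$ for the decision function, in time $O((n^s+|\N|)\,b^{\gamma(k)n})$. In particular, for the threshold rule the size is $O(nb^{\gamma(k)n})$ and the time is $O(|\N|\,b^{\gamma(k)n})$.
\end{theorem}

\section{Computing Explanations}\label{sec:explain}

We recall the two kinds of explanation introduced in \cite{SCD18} for yes/no decisions. Suppose the features are binary and $\x$ is positive. Among the positive instances obtained from $\x$ by turning some $1$s into $0$s, those with the fewest $1$s are its \emph{minimum-cardinality (MC) explanations}. The negative case is symmetric. For features with any number of values, a \emph{prime-implicant (PI) explanation} is an inclusion-minimal part of $\x$ all of whose completions receive the same decision as $\x$.

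The linear-time guarantee of \cite{SCD18} for MC-explanations carries over to UODDs.

\begin{theorem}\label{thm:explain}
Let $D$ be a UODD for a yes/no decision function and let $\x$ be an instance. For binary features, one can compute in time $O(|D|)$ a subgraph of $D$ whose root-to-sink paths correspond one-to-one to the MC-explanations of $\x$. For any features, one PI-explanation can be computed in time $O(n|D|)$.
\end{theorem}

Hence MC-explanations can be counted in linear time and listed with delay $O(n)$.

\section{Lower Bounds}\label{sec:lower}

\subsection{Decomposable Circuits}

Our diagrams use one variable order and make one choice. A DNNF may use a different decomposition in each branch and may accept an instance in many ways. This extra freedom does not improve the exponent.

\begin{theorem}\label{thm:dnnf}
Fix $b,k\ge2$. For every large $n$, there are latent-tree classifiers with $n$ features and $O(1)$ other variables that have the following properties.
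\begin{enumerate}
\item[(a)] With a reject option, every DNNF for the instances on which the classifier abstains has size at least $b^{\gamma(k)n-O(\sqrt n)}$. If $k\ge3$, the same holds for one class of a three-class classifier.
\item[(b)] With the threshold rule, every DNNF for the positive instances has size at least $b^{\gamma(j)n-O(\sqrt n)}$, for any integer $j\ge2$ with $j(j+1)/2\le k$.
\end{enumerate}
\end{theorem}

Part (a) matches Theorem~\ref{thm:upper} for all $b$ and $k$. Since $\gamma(2)=\gamma(3)$, part (b) shows that the optimal exponent for the threshold rule is exactly $2/3$ when $k=3$. It also shows that this exponent tends to $1$ as $k$ grows, and exceeds $3/4$ for $k\ge15$.

The proof chooses the parameters at random and considers the instances whose posterior lies in a narrow band. The band can be wide enough to hold about $b^{\gamma(k)n}$ instances, yet so narrow that it contains no rectangle with two large sides, under any split. Each gate of a DNNF can then account for only a few of these instances.

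\subsection{Comparison with ODDs}

One of the constructions behind Theorem~\ref{thm:dnnf} also shows why Theorem~\ref{thm:upper} has to go beyond ODDs.

\begin{theorem}\label{thm:odd}
Fix $b,k\ge2$. For infinitely many $n$, there are latent-tree classifiers with $n$ features and $O(1)$ other variables whose ODDs have size at least $b^{kn/(k+1)-O(\sqrt n)}$:
\begin{enumerate}
\item[(a)] with a reject option, under every variable order;
\item[(b)] with the threshold rule, under every order that Algorithm~2 of \cite{SCD18} can select.
\end{enumerate}
\end{theorem}

For $k\ge3$, these ODDs are exponentially larger than the output of Algorithm~\ref{alg}. Taking $k=b\ge4$ in part (b) contradicts Theorem~1 of \cite{SCD18} as stated. Its proof bounds the number of distinct sub-classifiers by the number of instantiations of the remaining variables. Such a bound is available when the sub-classifiers are ordered by a single parameter, as happens below a binary node. Below a node with $k$ values there are $k-1$ parameters.

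\section{Classifiers of Bounded Treewidth}\label{sec:tw}

The compiler uses the tree only to obtain Equation~(\ref{eq:inner}), and a small separator serves equally well. By the treewidth of a network we mean that of its moral graph. Features need not be leaves in this section.

\begin{theorem}\label{thm:tw}
Fix $w\ge1$ and $b,q\ge2$. Consider classifiers of treewidth at most $w$ whose features have at most $b$ values and whose other variables have at most $q$ values. They compile into UODDs within the bounds of Theorem~\ref{thm:upper} for $k=q^w$. With a reject option, some of them require DNNFs of size $b^{\gamma(q^w)n-O(\sqrt n)}$.
\end{theorem}

\section{Related Work}\label{sec:related}

The closest work is \cite{SCD18}, which builds on \cite{CD03}. Its authors later gave a compiler into ODDs for general networks \cite{SCD19}, and Zhang and Darwiche \cite{ZD26} compile multi-class classifiers into decomposable circuits. Both compilers exploit separators, and the factorization in Equation~(\ref{eq:inner}) appears in \cite{ZD26}. Their guarantees depend on width parameters of the given network, whereas ours give one exponent for a whole class of networks. Approximate compilation under bounded treewidth is discussed in \cite{CJT25}; all our results concern exact compilation.

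Unambiguous nondeterministic OBDDs are an established representation; see Bollig and Buttkus \cite{BB19}, who consider functions for which both the function and its complement have small ones. Partitioning point-halfspace pairs into rectangles is also a known technique \cite{Cha93,Mat93,CZ22}. Lemma~\ref{lem:tile} is the standard construction, analyzed with a cost that lets us apply it repeatedly.

Exponential lower bounds for linear threshold functions are known for OBDDs \cite{HTKY97} and for DNNFs \cite{dC20}. The usual method for DNNFs counts balanced rectangles in a cover \cite{BCMS16}, and such a count cannot exceed $b^{n/2}$. We use the thin-set method instead, which comes from monotone complexity \cite{Pip80,GS12}. The use of random points and narrow slabs follows Chazelle's lower bounds for range searching \cite{Cha89}. The additional difficulty here is that exponentially many points are generated by only $O(n)$ parameters, and all splits must be handled at once.

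\section{Conclusion}\label{sec:conclusion}

Latent-tree classifiers compile into unambiguous decision diagrams with exponent $\max\{2/3,1-1/k\}$, and these diagrams yield MC-explanations in linear time. Once abstention or a third class is allowed, no decomposable circuit has a better worst-case exponent. For the threshold rule we have determined the optimal exponent only when $k=3$. For large $k$ it lies between $1-O(1/\sqrt k)$ and $1-1/k$, and we leave this gap open.

\appendix
\section{Proofs}

\subsection{Compilation and Explanations}

We use Chazelle's hierarchical cuttings \cite{Cha93}, in the form given in \cite[Lemmas 2.1 and 2.2]{CZ22}. We adopt the usual convention for degenerate inputs \cite[footnote 4]{CZ22}: cells are relatively open, possibly unbounded simplices of any dimension, and a hyperplane \emph{crosses} a cell if it meets the cell without containing it. Hyperplanes are counted with multiplicity.

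\begin{lemma}[Chazelle]\label{lem:cut}
For fixed $d\ge2$ there is a constant $\beta>1$ with the following property. Given $N$ hyperplanes in $\mathbb R^d$ and $1\le R\le N$, there are partitions $\Xi_0=\{\mathbb R^d\},\Xi_1,\dots,\Xi_{\lceil\log_\beta R\rceil}$ of $\mathbb R^d$ such that $\Xi_i$ has $O(\beta^{id})$ cells, each crossed by at most $N/\beta^i$ hyperplanes, and each cell of $\Xi_{i-1}$ is a union of $O(1)$ cells of $\Xi_i$. The cells and their lists of crossing hyperplanes can be computed in time $O(NR^{d-1})$.
\end{lemma}

Fix $d\ge2$ and let $\gamma=d/(d+1)$. Define the \emph{cost} of a nonempty rectangle with $M$ rows and $N$ columns as
\[
\Phi(M,N)=(MN)^\gamma+M+N .
\]

\begin{lemma}\label{lem:tile}
Suppose each of $M$ rows carries a vector $u\in\mathbb R^{d+1}$ and each of $N$ columns carries a vector $v\in\mathbb R^{d+1}$. The pairs can be partitioned into rectangles on which the truth value of $\langle u,v\rangle\ge0$ is constant, with total cost and time $O(\Phi(M,N)\log(2MN))$.
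\end{lemma}

\begin{proof}
We first describe a step with a parameter $1\le R\le N$. The rows with $u=0$ form one rectangle with all columns. Scale every other $u$ by a positive number so that it lies on a facet of the cube $[-1,1]^{d+1}$, assign it to one such facet, and treat the facets separately. On the affine hull of a facet, each column defines an affine function. The constant functions give at most two rectangles. Apply Lemma~\ref{lem:cut} to the zero sets of the others, padding the list to length $N$ if needed.

Let $\Delta\in\Xi_i$ with $i\ge1$, and let $M_\Delta$ be the number of rows in $\Delta$. A column that crosses the parent of $\Delta$ but not $\Delta$ has constant sign on $\Delta$. These columns and the rows in $\Delta$ form at most two rectangles. By concavity, and since $d(1-\gamma)=\gamma$,
\[
\sum_{\Delta\in\Xi_i}\big(M_\Delta N/\beta^{i-1}\big)^\gamma
\le|\Xi_i|^{1-\gamma}\big(MN/\beta^{i-1}\big)^\gamma=O((MN)^\gamma).
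\]
The rectangles of level $i$ have $O(M)$ rows and $O(N\beta^{i(d-1)})$ columns in total. Rows are located by descending the hierarchy. The step therefore has cost and time
\begin{equation}\label{eq:step}
O\big(((MN)^\gamma+M)\log(2R)+NR^{d-1}\big).
\end{equation}
The remaining pairs consist of a row in a last-level cell and a column crossing that cell. After dividing large row sets, they form $O(R^d)$ subproblems with disjoint row sets, each with at most $\lceil M/R^d\rceil$ rows and $N/R$ columns.

If $R=N$, each subproblem has at most one column and is solved directly. This gives a complete partition with cost and time
\begin{equation}\label{eq:full}
O\big(((MN)^\gamma+M)\log(2N)+N^d\big).
\end{equation}
The lemma follows if $M\ge N^d$, and by symmetry if $N\ge M^d$.

Otherwise let $R=(M^d/N)^{1/(d^2-1)}$, which lies in $[1,N]$, and let $M_0=M/R^d$. Then $M_0^d=N/R\ge1$ and $NR^{d-1}=(MN)^\gamma$. After one step, each subproblem has at most $2M_0$ rows and $M_0^d$ columns. By (\ref{eq:full}) with rows and columns exchanged, it is solved with cost and time $O(M_0^d\log(4M_0))$. Since $R^dM_0^d=(MN)^\gamma$, summing over the subproblems and adding (\ref{eq:step}) gives the bound.
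\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Assume $n\ge3$. Let $V$ be a centroid, that is, a node whose removal leaves components with at most $n/2$ features each. It is not a leaf. If some component has at least $n/3$ features, take it. Otherwise, collect components until they hold at least $n/3$ features. In both cases the chosen components hold between $n/3$ and $2n/3$ features, which defines the split. The components are independent given $V$, so Equation~(\ref{eq:inner}) holds, with values of probability zero omitted. Each vector is computed by inference in time $O(|\N|)$, and there are $O(b^{2n/3})$ vectors.

Let $d=\max\{k,3\}-1$, so that $d/(d+1)=\gamma(k)$, and pad the vectors with zeros to length $d+1$. The initial rectangle has cost $O(b^{\gamma(k)n})$. By Lemma~\ref{lem:tile}, each test multiplies the total cost by $O(n)$. The final partition $\cal T$ thus has cost $O(n^sb^{\gamma(k)n})$, is found within that time, and has a constant decision on each rectangle.

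Order $\Y$ before $\Z$ and let $p=|\Y|$. The nodes of the diagram are as follows.
\begin{itemize}
\item At level $i<p$, they are the instantiations of $X_1,\dots,X_i$, connected as a decision tree.
\item At level $p$, they are the rectangles of $\cal T$.
\item At level $i>p$, they are the pairs $(x_{i+1}\cdots x_n,o)$, where $o$ is a decision. For $i<n$, such a node has one edge, labeled $x_{i+1}$, to $(x_{i+2}\cdots x_n,o)$.
\end{itemize}
Consider a rectangle with decision $o$. For each of its rows $x_1\cdots x_p$, it receives an edge labeled $x_p$ from node $x_1\cdots x_{p-1}$. For each of its columns $x_{p+1}\cdots x_n$, it has an edge labeled $x_{p+1}$ to node $(x_{p+2}\cdots x_n,o)$.

The complete paths labeled $\y\z$ correspond to the rectangles containing $\y\z$. So there is exactly one, and it ends at the correct sink. The number of edges is $O(b^{2n/3})+\sum_{A\times B\in\cal T}(|A|+|B|)$, which is within the stated bound.
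\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explain}]
Let $\x$ be positive; the other case is symmetric. For each feature that $\x$ sets to $0$, delete its edges labeled $1$. Use the edge labels as lengths. The MC-explanations are the labels of the shortest paths from the root to the positive sink, and distinct paths have distinct labels. A forward and a backward pass find the edges lying on shortest paths, and every complete path made of these edges is shortest.

A part of $\x$ forces the decision iff the opposite sink is unreachable once the edges contradicting that part are deleted. This takes time $O(|D|)$ to check. Go through the features once, dropping each one if the rest still forces the decision. The result is minimal, because every superset of a forcing part is forcing.
\end{proof}

\subsection{Thin Bands}

Let $K\ge2$. A set $F$ of instances is \emph{$K$-thin for a split} if it contains no rectangle with $K$ rows and $K$ columns for that split.

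\begin{lemma}\label{lem:thin}
Let $|F|\ge K$.
\begin{enumerate}
\item[(a)] If $F$ is $K$-thin for all splits, then every DNNF for $F$ has size $\Omega(|F|/(nK^3))$.
\item[(b)] If $p\le n$ and $F$ is $K$-thin for all splits with $|\Z|\le p$, then every layered ODD for $F$ has size at least $(|F|-Kb^{n-p})/K^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) At the cost of a factor $O(n)$, we may assume that the circuit has no constants, that gates have two inputs, that both inputs of an or-gate mention the same features, and that the output mentions all features. Let $A_g$ be the set of satisfying instantiations of the features mentioned by gate $g$. Call $g$ \emph{large} if $|A_g|\ge K$. The output is large and literals are not.

Given $\x\in F$, start at the output and move to a large input satisfied by $\x$ for as long as this is possible. Suppose the walk stops at $g$. Write $\x=\y\z$, where $\y$ sets the features of $g$.

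If $g$ is an and-gate, neither input is large, so $|A_g|<K^2$. If $g$ is an or-gate, $\y$ satisfies an input that is not large. In both cases there are fewer than $K^2$ possibilities for $\y$, given $g$. By decomposability, replacing $\y$ by any member of $A_g$ keeps all gates of the walk satisfied. Hence $A_g\times\{\z\}\subseteq F$, and thinness leaves fewer than $K$ possibilities for $\z$. So fewer than $K^3$ instances stop at each gate.

(b) For a node $g$, let $A_g$ be the prefixes reaching it and let $B_g$ be the suffixes accepted from it. Then $A_g\times B_g\subseteq F$. At most $Kb^{n-p}$ members of $F$ pass through a node at level $n-p$ with $|B_g|<K$. For any other member, take the last node $g$ on its path with $|B_g|\ge K$, and charge the next edge, leading to $g'$ say. We have $|A_g|<K$ by thinness and $|B_{g'}|<K$ by the choice of $g$. Each edge is therefore charged fewer than $K^2$ times.
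\end{proof}

\begin{lemma}\label{lem:vol}
Fix $\ell\ge1$ and a bounded cube $Q\subset\mathbb R^\ell$. For $r\ge\ell$ and $\eta>0$, the set of tuples $(u_1,\dots,u_r,v_1,\dots,v_r)\in Q^{2r}$ with $|\langle u_i,v_j\rangle|\le\eta$ for all $i,j$ has volume at most $2^{O(r)}\eta^{\ell(r-\ell)}$.
\end{lemma}

\begin{proof}
Choose $\ell$ of the $u_i$ whose determinant has the largest absolute value $D$. There are at most $r^\ell$ possible choices of indices, and $D>0$ outside a null set. Fix these vectors. By Cramer's rule, each other $u_i$ is a combination of them with coefficients in $[-1,1]$, so it lies in a set of volume $2^\ell D$. Each $v_j$ lies in a set of volume $(2\eta)^\ell/D$. Use this for $r-\ell$ of the $v_j$, so that $D$ cancels, and let the remaining $2\ell$ vectors range over $Q$. The total is at most $r^\ell\,{\rm vol}(Q)^{2\ell}(4\eta)^{\ell(r-\ell)}$.
\end{proof}

\paragraph{Random terms.}
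Let every feature have $b$ values. A \emph{random term} with scope $S$, a set of features, is a function
\[
\pi(\x)=\prod_{X_i\in S}\exp(\omega_{i,x_i}/n),
\]
where the $\omega_{i,a}$ are independent and uniform on $[0,1]$. Different terms use independent parameters. For a partial instance $\y$, let $\pi(\y)$ be the product over those features of $S$ that $\y$ sets. Then $\pi(\y\z)=\pi(\y)\pi(\z)$, and all these values lie in $[1,e]$. For a fixed split, row values and column values depend on disjoint sets of parameters.

Encode a partial instance by its $0/1$ vector indexed by feature-value pairs. Call partial instances \emph{independent} if these vectors are linearly independent. We use two facts.
\begin{enumerate}
\item[(F1)] A subspace of dimension $j$ contains at most $2^j$ vectors with $0/1$ entries. Indeed, it projects injectively onto some $j$ coordinates.
\item[(F2)] If the restrictions of $\y_1,\dots,\y_j$ to $S$ are independent, then $(\pi(\y_1),\dots,\pi(\y_j))$ has joint density at most $n^j$. To see this, choose $j$ coordinates that give a nonsingular $0/1$ matrix and condition on the other parameters. The determinant is a nonzero integer, so the vector with entries $n\ln\pi(\y_i)$ has density at most $1$. The map $a\mapsto e^{a/n}$ has derivative at least $1/n$ for $a\ge0$.
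\end{enumerate}

Let $r=\lceil\sqrt n\rceil$ and $\eps=2^{-\Gamma\sqrt n}$, where $\Gamma$ is a sufficiently large constant depending on $b$ and $k$, and $n$ is large in terms of $\Gamma$. Below, the constants in factors $2^{O(n)}$ do not depend on $\Gamma$. This uses $1/\eps\le2^n$, which holds for $n\ge\Gamma^2$.

Each of our two constructions specifies a function $G$ with values in $[0,6k]$ and a width $\delta$. For each multiple $t$ of $\delta$ in $[0,6k]$, define the bands
\[
F_t=\{\x: t\le G(\x)<t+\delta\},\qquad
\widehat F_t=\{\x: t\le G(\x)\le t+3\delta\}.
\]
By the pigeonhole principle, some $t$ satisfies
\begin{equation}\label{eq:big}
|F_t|\ge\delta b^n/(7k).
\end{equation}

\begin{lemma}[Star construction]\label{lem:star}
Let $\pi_1,\dots,\pi_k$ be random terms whose scope is all features. Let $G=(\pi_1+\dots+\pi_{k-1})/\pi_k$ and $\delta=\eps b^{-n/k}$. With positive probability, every $F_t$ is $2^r$-thin for all splits.
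\end{lemma}

\begin{proof}
Suppose $F_t$ contains a rectangle with $2^r$ rows and columns. Then $t\ge1/4$, since $G\ge1/e$. By (F1), the rectangle has independent rows $\y_1,\dots,\y_r$ and independent columns $\z_1,\dots,\z_r$. Put
\[
u_i=(\pi_1(\y_i),\dots,\pi_k(\y_i)),\qquad
v_j=(\pi_1(\z_j),\dots,\pi_{k-1}(\z_j),-t\pi_k(\z_j)).
\]
Then $|\langle u_i,v_j\rangle|=\pi_k(\y_i\z_j)\,|G(\y_i\z_j)-t|\le e\delta$ for all $i,j$.

Fix the split, $t$, and these rows and columns. By (F2), the $2r$ vectors have joint density at most $4^rn^{2kr}$. By Lemma~\ref{lem:vol}, the inequalities hold with probability at most $n^{O(r)}\delta^{k(r-k)}\le2^{O(n)}\delta^{kr}$. There are $2^{O(n)}$ choices of the split and $t$, and at most $b^{nr}$ choices of rows and columns. The total probability is at most $2^{O(n)}(b^n\delta^k)^r\le2^{O(n)-\Gamma n}$, which is below $1$.
\end{proof}

For the second construction, let $L=k+1$ and divide $n=Lm$ features into $L$ \emph{blocks} of size $m$. Take $k-2$ \emph{global} terms $\pi_1,\dots,\pi_{k-2}$ whose scope is all features. For each block $j$, take a term $\alpha_j$ whose scope is that block. Put
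\[
G=\sum_{h=1}^{k-2}\pi_h+\sum_{j=1}^L\alpha_j,\quad
\delta=\eps b^{-m},\quad K=2(L2^r)^L,\quad
p=m+\lfloor\log_b\eps^{-3/2}\rfloor .
\]

\begin{lemma}[Block construction]\label{lem:block}
With positive probability, every $\widehat F_t$ is $K$-thin for all splits with $|\Z|\le p$. If $k=2$, this holds for all splits.
\end{lemma}

\begin{proof}
\emph{Selecting rows and columns.} We claim that any $K$ rows include rows $\y_0,\dots,\y_r$ with the following property, for some nonempty set $I$ of blocks. Their restrictions to each block in $I$ are independent, and their restrictions to each other block coincide.

Start with $I$ equal to the set of blocks that meet $\Y$. Greedily select rows whose restriction to every block in $I$ lies outside the span of the restrictions selected earlier. Suppose this stops with at most $r$ rows. By (F1), every row then has, in some block of $I$, one of at most $2^r$ restrictions. So at least a fraction $1/(L2^r)$ of the rows agree on one block of $I$. Keep only those rows, remove that block from $I$, and start again. After at most $L$ removals, at least two distinct rows remain, so $I$ never becomes empty. This proves the claim.

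A rectangle in $\widehat F_t$ with $K$ rows and columns thus yields $\y_0,\dots,\y_r$ and $I$, and likewise $\z_0,\dots,\z_r$ and a set $J$ of blocks. There are $2^{O(n)}$ choices for the split, $t$, $I$, $J$, $\y_0$ and $\z_0$. Fix them. It suffices to show that the other rows and columns exist with probability at most $2^{O(n)}\eps^{r/2}$, because $\eps^{r/2}\le2^{-\Gamma n/2}$.

\emph{Case 1: $I$ or $J$ is a single block.} Say $I=\{j\}$; the other case is symmetric. There are at most $b^{mr}$ choices of $\y_1,\dots,\y_r$. Fix one, and condition on all parameters except those of $\alpha_j$ on $\Y$. Since $\alpha_j(\z_0)\ge1$, the requirement $\y_i\z_0\in\widehat F_t$ confines $\alpha_j(\y_i)$ to an interval of length at most $3\delta$. By (F2), the total probability is at most $(3n\delta b^m)^r=(3n\eps)^r$.

\emph{Case 2: $|I|,|J|\ge2$.} Fix the rows and columns. Let $E$ consist of the global terms and the $\alpha_j$ with $j\in I\cap J$, and let $\ell=|E|$. Let $u_i,v_j\in\mathbb R^\ell$ list the values of these terms at $\y_i$ and $\z_j$. Each term outside $E$ is constant across the rows or across the columns. Hence
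\[
\langle u_i-u_0,v_j-v_0\rangle=G(\y_i\z_j)-G(\y_i\z_0)-G(\y_0\z_j)+G(\y_0\z_0),
\]
and this must have absolute value at most $6\delta$. Apply (F2), and apply Lemma~\ref{lem:vol} for each value of $(u_0,v_0)$. The event has probability at most $2^{O(n)}\delta^{\ell r}$, trivially so if $\ell=0$. It depends only on the terms in $E$.

If there is a block $j\in I\setminus J$, we also use the conditions $|G(\y_i\z_0)-G(\y_0\z_0)|\le3\delta$. Given the other terms and $\alpha_j(\z_0)$, they confine each $\alpha_j(\y_i)-\alpha_j(\y_0)$ to an interval of length at most $6\delta$. By (F2), this has probability at most $n^{O(r)}\delta^r$. If there is a block $j'\in J\setminus I$, the conditions $|G(\y_0\z_i)-G(\y_0\z_0)|\le3\delta$ give the same bound through $\alpha_{j'}$. The first conditions do not involve $\alpha_{j'}$ and the second do not involve $\alpha_j$, so all these bounds multiply. The probability for fixed rows and columns is at most $2^{O(n)}\delta^{\rho r}$, where
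\[
\rho=k-2+|I\cap J|+[I\not\subseteq J]+[J\not\subseteq I]
\]
and brackets denote $0/1$ truth values. Since $|I|,|J|\ge2$, we have $\rho\ge k$.

Let $a$ be the number of features of $\Y$ in blocks of $I$ plus the number of features of $\Z$ in blocks of $J$. There are at most $b^{ar}$ choices of rows and columns, and $a\le m|I\cup J|$. It remains to check that $b^a\delta^\rho\le\eps^{1/2}$.
\begin{itemize}
\item If $|I\cup J|\le k$, then $b^a\delta^\rho\le(b^m\delta)^k=\eps^k$.
\item If $|I\cup J|=k+1$ and $I\cap J\ne\emptyset$, then $\rho\ge k+1$. Indeed, both brackets are $1$ when $|I\cap J|=1$, and at least one is $1$ when $|I\cap J|=2$. So $b^a\delta^\rho\le\eps^{k+1}$.
\item If $I\cap J=\emptyset$, then $L\ge4$, so $k\ge3$ and we may assume $|\Z|\le p$. As $|I|\le k-1$, we get $a\le(k-1)m+p$. So $b^a\delta^\rho\le\eps^{k-3/2}$.\qedhere
\end{itemize}
\end{proof}

\subsection{From Bands to Classifiers}

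Take a tree with a hidden root $H$ whose leaves are the features. Give each edge $V\to U$ a nonnegative table $w_U(h,a)$ with no zero row. Define \emph{messages} by $\mu^U_a(\x)=[\x\mbox{ sets }U=a]$ at features, and elsewhere by
\[
\mu^V_h(\x)=\prod_{U\text{ child of }V}\ \sum_a w_U(h,a)\,\mu^U_a(\x).
\]
Let $\nu^V_h>0$ be the sum of $\mu^V_h$ over all instantiations of the features in the subtree of $V$. Set $\pr(U=a\mid V=h)$ proportional to $w_U(h,a)\nu^U_a$. By induction on the tree, $\pr(\x\mid H=h)=\mu^H_h(\x)/\nu^H_h$.

Now add $C$ as the parent of $H$. Given a nonnegative matrix $(\sigma_{c,h})$ with no zero row, set $\pr(c,h)$ proportional to $\sigma_{c,h}\nu^H_h$. This gives a latent-tree classifier in which
\begin{equation}\label{eq:real}
\pr(c,\x)\ \propto\ P_c(\x):=\sum_h\sigma_{c,h}\,\mu^H_h(\x).
\end{equation}

In either construction, fix parameters for which the lemma holds and a band $F_t$ satisfying (\ref{eq:big}). There are finitely many instances, so we can write $F_t=\{\x:t'<G(\x)<t''\}$, where $0<t'<t''$ are not values of $G$.

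\paragraph{The star classifier.}
Make all features children of $H$, and let row $h$ of each table hold the factors of $\pi_h$. Then $\mu^H_h=\pi_h$. Taking $P_c=\pi_1+\dots+\pi_{k-1}$ and $P_{\bar c}=\pi_k$ makes the posterior odds equal to $G$. With thresholds at odds $t'$ and $t''$, the classifier abstains exactly on $F_t$.

\paragraph{The block classifier.}
Give $H$ the children $H_1,\dots,H_L$, and make the features of block $j$ children of $H_j$. All hidden variables have $k$ values. In the feature tables of block $j$, row $h\le k-2$ holds the factors of $\pi_h$, row $k-1$ holds those of $\alpha_j$, and row $k$ holds ones. The table of $H\to H_j$ is the identity, except that row $k-1$ has a small $\eta>0$ in column $k-1$ and $1$ in column $k$. Then
\[
\mu^H=\Big(\pi_1,\dots,\pi_{k-2},\ \prod_j(1+\eta\alpha_j),\ 1\Big).
\]
Take $P_c=\eta\sum_{h\le k-2}\mu^H_h+\mu^H_{k-1}$ and $P_{\bar c}=\mu^H_k$. The posterior odds are $1+\eta G+O(\eta^2)$. For small enough $\eta$, with thresholds at odds $1+\eta t'$ and $1+\eta t''$, the classifier abstains exactly on $F_t$ and no instance lies on a threshold.

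\begin{proof}[Proof of Theorem~\ref{thm:dnnf}]
(a) For $k\ge3$, use the star classifier. For $k=2$, use the block classifier. If $3$ does not divide $n$, pad the latter with at most two irrelevant features; fixing them does not enlarge a DNNF. In both cases $|F_t|\ge b^{\gamma(k)n-O(\sqrt n)}$ by (\ref{eq:big}). By Lemma~\ref{lem:star} or~\ref{lem:block}, $F_t$ is $2^{O(\sqrt n)}$-thin for all splits. Lemma~\ref{lem:thin}(a) gives the bound.

For three classes, use the star and choose the functions in (\ref{eq:real}) to be $(t'+t'')\pi_k$, $(G+t'')\pi_k$ and $2G\pi_k$. Each is a nonnegative combination of $\pi_1,\dots,\pi_k$. The second class is most probable exactly when $t'<G<t''$, that is, on $F_t$.

(b) Start from the classifier with a reject option from part (a), with $j$ in place of $k$. Let $\tau'<\tau''$ be its thresholds on the odds. Replace the values of each hidden variable by the $j(j+1)/2$ unordered pairs $\{h,h'\}$, with repetition allowed.

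We choose the tables so that the new messages are $\mu^V_h\mu^V_{h'}$. For a feature $U$, use the entries $w_U(h,a)w_U(h',a)$. For a hidden $U$, use the nonnegative coefficients of the products $\mu^U_a\mu^U_{a'}$ in
\[
\Big(\sum_aw_U(h,a)\mu^U_a\Big)\Big(\sum_{a'}w_U(h',a')\mu^U_{a'}\Big).
\]
The function $(P_c-\tau'P_{\bar c})(\tau''P_{\bar c}-P_c)$ is positive on $F_t$ and negative elsewhere. It is a linear combination of the new messages at $H$. Write its coefficient vector as a difference of two positive vectors, and use these as the rows of $\sigma$ in (\ref{eq:real}). With threshold $1/2$, the positive instances are exactly $F_t$, so the bound of part (a) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:odd}]
Use the block construction, and let $F$ be any set with $F_t\subseteq F\subseteq\widehat F_t$. By (\ref{eq:big}), for large $\Gamma$,
\[
Kb^{n-p}\le Kb\,\eps^{1/2}\,\delta b^n\le|F|/2 .
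\]
By Lemmas~\ref{lem:block} and~\ref{lem:thin}(b), every layered ODD for $F$ has size at least
\[
|F|/(2K^2)\ge b^{kn/(k+1)-O(\sqrt n)}.
\]
The factor $O(n)$ for layering is absorbed in the error term. Taking $F=F_t$ proves (a).

For (b), give $H_L$ one more hidden child $H'$, with the identity table. Give $H'$ two new binary features $U$ and $U'$ as children. All entries of their tables are $1$, except that $w_U(k-1,1)=1-\delta$. Thus setting $U=1$ multiplies $\alpha_L$ by $1-\delta$. Use a single threshold at odds $1+\eta t'$. With $t'$ sufficiently close below $t$, and then $\eta$ sufficiently small, the decision is $[G\ge t]$ when $U=0$ and $[G-\delta\alpha_L\ge t]$ when $U=1$. These differ exactly on
\[
F=\{\x:t\le G(\x)<t+\delta\alpha_L(\x)\}.
\]
Since $1\le\alpha_L\le e$, we have $F_t\subseteq F\subseteq\widehat F_t$.

Algorithm~2 of \cite{SCD18} processes children with fewer leaves first, and descends into the last one. Here $H_L$ is the unique child of $H$ with the most leaves, and $H'$ is the unique such child of $H_L$. So $U$ and $U'$ are read last, however ties are broken. In a layered ODD with such an order, the node reached after the original features determines whether the decision depends on $U$. Cutting the diagram at that level gives an ODD for $F$, to which the bound above applies.
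\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tw}]
Let $\kappa=\max\{3,q^w\}$, so that $\kappa\ge w+1$ and $\gamma(q^w)=1-1/\kappa$. Assume $n$ is large. Compute a tree decomposition of width at most $w$ \cite{Bod96}, and contract it so that no bag contains another. Choose a centroid bag $B$, so that each branch at $B$ holds at most $n/2$ of the $n'\ge n-w-1$ features outside $B$.

Each branch meets $B$ in a proper subset. Group the branches according to a variable of $B$ that they omit. There are at most $w+1$ groups, so some group holds at least $n'/\kappa$ of these features. Within this group, take a single branch with at least $n'/\kappa$ features if there is one. Otherwise collect branches until that number is reached. The chosen branches hold at most $\max\{n/2,2n'/\kappa\}\le(1-1/\kappa)n$ features.

Let $W$ be their variables outside $B$, and let $S$ be $B$ without the omitted variable. Then $|S|\le w$, and $S$ separates $W$ from the rest of the moral graph. Let $\Z$ be the features in $W$ and let $\Y$ be the others. Both sets have size at most $(1-1/\kappa)n+O(1)$.

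Divide the rows into $O(1)$ groups according to the values of the features in $S$. The left side of a test is the product of the network's tables and the factor $\lambda_C$, summed over the non-feature variables. Each factor either avoids $W$ or mentions only variables of $W\cup S$. Within a group, the test is therefore an inner product $\langle u(\y),v(\z)\rangle$, indexed by the at most $q^w$ instantiations of the non-feature variables of $S$. Variable elimination computes each vector in time $O(|\N|)$. The proof of Theorem~\ref{thm:upper} now applies with $d=\kappa-1$, starting from one rectangle per group.

For $w=1$, the lower bound is Theorem~\ref{thm:dnnf}(a). For $w\ge2$, take the star classifier with $k=q^w$ and encode $H$ by $w$ variables with $q$ values each. Each of them has $C$ and the earlier ones as parents, and each feature has all $w$ as parents. The distribution over $C$ and the features is unchanged. The moral graph is a clique of size $w$ joined to an independent set, so it has treewidth $w$.
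\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Bod96} H.~L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. \emph{SIAM J. Comput.}, 25, 1996.
\bibitem{BB19} B.~Bollig and M.~Buttkus. On the relative succinctness of sentential decision diagrams. arXiv:1802.04544, 2018.
\bibitem{BCMS16} S.~Bova, F.~Capelli, S.~Mengel, and F.~Slivovsky. Knowledge compilation meets communication complexity. In \emph{IJCAI}, 2016.
\bibitem{CD03} H.~Chan and A.~Darwiche. Reasoning about Bayesian network classifiers. In \emph{UAI}, 2003.
\bibitem{CZ22} T.~M. Chan and D.~W. Zheng. Hopcroft's problem, log-star shaving, 2D fractional cascading, and decision trees. In \emph{SODA}, 2022. arXiv:2111.03744.
\bibitem{Cha89} B.~Chazelle. Lower bounds on the complexity of polytope range searching. \emph{J. Amer. Math. Soc.}, 2, 1989.
\bibitem{Cha93} B.~Chazelle. Cutting hyperplanes for divide-and-conquer. \emph{Discrete Comput. Geom.}, 9:145--158, 1993.
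\bibitem{Chow70} C.~K. Chow. On optimum recognition error and reject tradeoff. \emph{IEEE Trans. Inform. Theory}, 16, 1970.
\bibitem{CJT25} K.~Chubarian, J.~Joyce, and G.~Tur\'an. Polynomial threshold functions of bounded tree-width: Some explainability and complexity aspects. arXiv:2501.08297, 2025.
\bibitem{Dar01} A.~Darwiche. Decomposable negation normal form. \emph{J. ACM}, 48, 2001.
\bibitem{dC20} A.~de~Colnet. A lower bound on DNNF encodings of pseudo-Boolean constraints. In \emph{SAT}, 2020. arXiv:2101.01953.
\bibitem{GS12} S.~B. Gashkov and I.~S. Sergeev. A method for deriving lower bounds for the complexity of monotone arithmetic circuits computing real polynomials. \emph{Sbornik: Mathematics}, 203, 2012.
\bibitem{HTKY97} K.~Hosaka, Y.~Takenaga, T.~Kaneda, and S.~Yajima. Size of ordered binary decision diagrams representing threshold functions. \emph{Theoret. Comput. Sci.}, 180, 1997.
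\bibitem{Mat93} J.~Matou\v{s}ek. Range searching with efficient hierarchical cuttings. \emph{Discrete Comput. Geom.}, 10, 1993.
\bibitem{Pip80} N.~Pippenger. On another Boolean matrix. \emph{Theoret. Comput. Sci.}, 11, 1980.
\bibitem{SCD18} A.~Shih, A.~Choi, and A.~Darwiche. A symbolic approach to explaining Bayesian network classifiers. In \emph{IJCAI}, pages 5103--5111, 2018. arXiv:1805.03364.
\bibitem{SCD19} A.~Shih, A.~Choi, and A.~Darwiche. Compiling Bayesian network classifiers into decision graphs. In \emph{AAAI}, 2019.
\bibitem{ZD26} Y.~Zhang and A.~Darwiche. Scaling the explanation of multi-class Bayesian network classifiers. arXiv:2603.14594, 2026.
\end{thebibliography}

\end{document}
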